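# HOW FAST THE WEIGHTS OF THE VISCOSITY ISHIKAWA PROCESS MAY OSCILLATE IN FINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Su and Wu [Math. J. Okayama Univ. 50 (2008) 113–125] proved that a viscosity Ishikawa process for two nonexpansive mappings converges when its weights tend to zero and have bounded variation. We keep their assumptions on the fixed point sets and on the viscosity coefficients $\alpha_n$, and consider weights bounded away from 1. In a finite-dimensional strictly convex space, the iterates approach the common fixed point set whenever the weights change by $O(\alpha_n)$ per step. An example in $\mathbb R^3$ shows that $O(\alpha_n)$ cannot be replaced by $\tau_n\alpha_n$ for any $\tau_n\to\infty$, even if the weights tend to zero and the common fixed point is unique. For mappings defined on the whole of a finite-dimensional space, every restriction on the variation can be removed if and only if the norm is smooth.

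## 1. Introduction and Preliminaries

Throughout, $E$ is a real Banach space, $C\subset E$ is nonempty, closed and convex, and
$$Jx=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}$$
is the normalized duality mapping. The space is *smooth* if $J$ is single-valued, and *strictly convex* if its unit sphere contains no segment. A mapping $T:C\to C$ is *nonexpansive* if it is 1-Lipschitz, and $F(T)$ is its fixed point set. The letter $f$ denotes a contraction of $C$, with constant $\rho<1$.

Xu extended Reich's theorem [8] on the approximating curve to contractions.

**Theorem 1.1** (Xu [12]). *Let $E$ be uniformly smooth and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. As $t\to0$, the solution of $y_t=tf(y_t)+(1-t)Ty_t$ converges to a point $q=Q(f)\in F(T)$, and*
$$\langle f(q)-q,J(p-q)\rangle\le0,\qquad p\in F(T).\tag{1.1}$$

Building on work of Kim and Xu [5], Qin, Su and Wu [7] studied the following process for nonexpansive $T_1,T_2:C\to C$ and $x_0\in C$:
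$$\begin{cases}z_n=\gamma_nx_n+(1-\gamma_n)T_2x_n,\\ y_n=\beta_nx_n+(1-\beta_n)T_1z_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases}\tag{1.2}$$
We call $\beta_n,\gamma_n\in[0,1]$ the *weights*. Put $T=T_1T_2$ and
$$\Delta_n=|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|.$$
Three conditions will recur.

- **(F)** $F:=F(T_1T_2)=F(T_1)\cap F(T_2)\ne\emptyset$.
- **(A)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$.
- **(B)** $\beta_n,\gamma_n\le b$ for some $b<1$ and all large $n$.

**Theorem 1.2** (Qin, Su and Wu [7]). *Let $E$ be uniformly smooth and assume* (F) *and* (A). *If $\beta_n,\gamma_n\to0$ and $\sum\Delta_n<\infty$, then $x_n\to Q(f)$.*

Chancelier [2, Theorem 17] treats nested processes with vanishing weights and also allows $\Delta_n=o(\alpha_n)$. Either variation condition gives $\|x_n-Tx_n\|\to0$ without any use of smoothness. In a finite-dimensional space it therefore gives $\operatorname{dist}(x_n,F)\to0$.

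Variation conditions can be avoided when the steps are sufficiently averaged. Yao, Chen and Zhou [13] do this for one mapping, with a weight bounded away from 0 and 1. Aoyama and Toyoda [1] do it for strongly nonexpansive sequences, such as averaged mappings in a uniformly convex space with the weight bounded away from 0. Both results assume a uniformly Gâteaux differentiable norm. Under (B) alone, the steps of (1.2) need not be strongly nonexpansive.

We ask how quickly the weights may vary under (F), (A) and (B), and obtain two answers.

- In finite-dimensional strictly convex spaces the exact order is $\Delta_n=O(\alpha_n)$. Theorem 2.1 is the lower bound and Theorem 2.2 the matching upper bound.
- For $C=E$ finite-dimensional, arbitrary variation is allowed exactly when $E$ is smooth (Corollary 2.5). Strict convexity is not assumed here, so an averaging step need not reduce the distance to a fixed point.

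Theorem 2.3 also shows that the hypothesis $\sum\Delta_n<\infty$ can be deleted from Theorem 1.2. Thus, for approaching $F$ in finite dimensions, one may give up either smoothness or bounded variation, but not both.

We now collect the tools. In a uniformly smooth space $J$ is uniformly continuous on bounded sets, and
$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{1.3}$$
Finite-dimensional smooth spaces are uniformly smooth.

For $\theta=(\beta,\gamma)$ define the nonexpansive mapping
$$S_\theta x=\beta x+(1-\beta)T_1(\gamma x+(1-\gamma)T_2x).$$
Write $\theta_n=(\beta_n,\gamma_n)$ and $S_n=S_{\theta_n}$. Under (F),
$$\|S_\theta x-S_{\theta'}x\|\le2(|\beta-\beta'|+|\gamma-\gamma'|)\operatorname{dist}(x,F).\tag{1.4}$$
If $0\in F$, the set
$$D=\{x\in C:\|x\|\le\max(\|x_0\|,\|f(0)\|/(1-\rho))\}$$
is invariant under $T_1,T_2,f$ and contains every $x_n$. When using (B), we discard finitely many terms and assume $\theta_n\in[0,b]^2$ for all $n$.

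**Lemma 1.1** (cf. Xu [11]). *Let $\{a_n\}$, $\{s_n\}$ be bounded real sequences with*
$$a_{n+1}\le(1-\lambda_n)a_n+\lambda_ns_n+e_n,$$
*where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\sum|e_n|<\infty$. Then $\limsup a_n\le\limsup s_n$.*

The next lemma is a form of the averaging argument of Shioji and Takahashi [10].

**Lemma 1.2.** *If in addition $\lambda_n\to0$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$, then for every $L\ge1$*
$$\limsup_n a_n\le\limsup_n s_n^L,\qquad s_n^L=\frac1L\sum_{k=0}^{L-1}s_{n+k}.$$

*Proof.* The bounded sequence $h_n=\sum_{k=0}^{L-1}(1-\frac{k+1}L)s_{n+k}$ satisfies $s_n=s_n^L+h_n-h_{n+1}$. For $a_n'=a_n+\lambda_{n-1}h_n$ this gives
$$a'_{n+1}\le(1-\lambda_n)a_n'+\lambda_n(s_n^L+\lambda_{n-1}h_n)+(\lambda_n-\lambda_{n-1})h_n+e_n.$$
Apply Lemma 1.1. ∎

The following lemma rests on the classical description of limit sets in strictly convex spaces; see Edelstein [3].

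**Lemma 1.3.** *Let $E$ be finite-dimensional and strictly convex. Assume* (F) *and $0\in F$, and put $R_\theta=\bigcap_kS_\theta^k(D)$. There is $c>0$ such that*
$$\operatorname{dist}(x,F)\le c\|x-S_\theta x\|,\qquad\theta\in[0,1)^2,\ x\in R_\theta.$$

*Proof.* By compactness, $S_\theta(R_\theta)=R_\theta$. A nonexpansive mapping of a compact metric space onto itself is an isometry [4], and $0\in R_\theta$. Hence $\|S_\theta x\|=\|x\|$ on $R_\theta$.

For $x\in R_\theta$ put $z=\gamma x+(1-\gamma)T_2x$. Since $\beta,\gamma<1$, the points $T_2x$, $z$ and $T_1z$ all have norm $\|x\|$. Strict convexity gives $z=T_2x$ and $S_\theta x=T_1z=Tx$. Consequently $R_\theta\subset R:=R_{(0,0)}$, and it suffices to treat $T$ on $R$.

Choose $n_k$ so that $T^{n_k}$ converges uniformly on $D$ and $m_k=n_{k+1}-n_k\to\infty$. Let $\Pi$ be a uniform cluster point of $\{T^{m_k}\}$. It is nonexpansive and maps $D$ into $R$. It fixes $R$ pointwise, because for $x\in R$
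$$\|T^{m_k}x-x\|=\|T^{n_{k+1}}x-T^{n_k}x\|\to0.$$
By strict convexity, $R=F(\Pi)$ is convex and the isometry $T|_R$ is affine.

Thus $T|_R$ extends to a power-bounded linear operator $U$ on
$$\operatorname{span}R=\ker(I-U)\oplus\operatorname{ran}(I-U).$$
For $x\in R$, the component $\bar x$ in the kernel is the limit of the Cesàro means of the orbit. So $\bar x\in R$, and hence $\bar x\in F$. Since $I-U$ is invertible on its range, $\|x-\bar x\|\le c\|x-Tx\|$. ∎

For the last lemma, let $E$ be finite-dimensional and smooth. For $x\neq0$ put
$$\Lambda(x)=\{w:\langle w,Jx\rangle=\|w\|\|x\|\},\qquad[0,x]=\{w:\|w\|+\|x-w\|=\|x\|\}.$$
The set $\Lambda(x)$ is a closed convex cone on which the norm is linear. If $0\ne w\in\Lambda(x)$, smoothness gives $Jw/\|w\|=Jx/\|x\|$, and so $\Lambda(w)=\Lambda(x)$.

We use the standard facts on faces in [9, §18]. Faces of $\Lambda(x)$ are closed, an intersection of faces is a face, and a proper subface has smaller dimension. The smallest face $K(x)$ of $\Lambda(x)$ containing $x$ is a cone with $x$ in its relative interior. It follows that:

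- **(K1)** If $0\ne w\in K(x)$, then $K(w)\subset K(x)$.
- **(K2)** $[0,x]\subset K(x)$, and every sufficiently small $w\in K(x)$ lies in $[0,x]$.

To check (K2), note that $w\in[0,x]$ if and only if $w,x-w\in\Lambda(x)$. In that case $x$ is the midpoint of $2w$ and $2(x-w)$, so $w\in K(x)$. Conversely, $x-w\in K(x)$ for all small $w\in K(x)$.

For closed convex cones $K,K'$, write $K\Rightarrow K'$ if
$$Tw\in K'\quad\text{and}\quad\|Tw\|=\|w\|\qquad\text{for all sufficiently small }w\in K\cap C.$$
Lins [6] uses locally invariant faces in a related way to detect a second fixed point for polyhedral norms.

**Lemma 1.4.** *Let $T_10=T_20=0$, $\theta\in[0,1)^2$ and $0\ne x\in C$. If $\|S_\theta x\|=\|x\|$, then $K(x)\Rightarrow K(S_\theta x)$.*

*Proof.* Suppose $\|T_iv\|=\|v\|>0$ and $w\in[0,v]\cap C$. Then
$$\|v\|\le\|T_iw\|+\|T_iv-T_iw\|\le\|w\|+\|v-w\|=\|v\|.$$
By (K2), $T_i$ maps the small elements of $K(v)\cap C$ into $K(T_iv)$ and preserves their norms.

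Let $z=\gamma x+(1-\gamma)T_2x$. As before, $T_2x$, $z$ and $T_1z$ have norm $\|x\|$. Hence $(1-\gamma)T_2x\in[0,z]$ and $(1-\beta)T_1z\in[0,S_\theta x]$. By (K1) and (K2), $K(T_2x)\subset K(z)$ and $K(T_1z)\subset K(S_\theta x)$. Now apply the first paragraph to $T_2$ at $x$ and to $T_1$ at $z$. ∎

## 2. Main Results

**Theorem 2.1.** *Fix $\kappa>0$ and give $C=E=\mathbb R^3$ the strictly convex norm*
$$\|\xi\|=(\xi_1^2+\xi_2^2+\xi_3^2)^{1/2}+\kappa(|\xi_2|+|\xi_3|).$$
*Let $\{\alpha_n\}$ satisfy* (A) *and let $0<\tau_n\to\infty$. There are nonexpansive $T_1,T_2$ satisfying* (F) *with $F=\{0\}$, a constant mapping $f$, and weights with*
$$\beta_n=0,\qquad\gamma_n\to0,\qquad\gamma_n\le\tau_n\alpha_n,\qquad\Delta_n\le\tau_n\alpha_n,$$
*such that $(-1)^nx_n\to(\kappa,0,0)$ for every initial point.*

*Proof.* We first choose the weights. Put $\eta_n=\min(\tau_n\alpha_n,\sqrt{\alpha_n}/2)$, so that $\eta_n\to0$ and $\eta_n/\alpha_n\to\infty$. Let $\gamma_n=\min(\eta_{n-1},\eta_n)$ for even $n\ge2$, and $\gamma_n=0$ otherwise. The stated bounds hold.

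Define $v_n\in[0,1]$ by
$$v_0=0,\qquad v_{n+1}=\alpha_n+(1-\alpha_n)(1-\gamma_n)v_n.$$
We claim that $v_n\to0$. With $m_n=\min(\alpha_{n-1},\alpha_n)$,
$$\alpha_n+\alpha_{n+1}\le2m_n+e_n,\qquad e_n=2|\alpha_n-\alpha_{n-1}|+|\alpha_{n+1}-\alpha_n|.$$
Along the even indices we therefore have $\sum m_n=\infty$, $m_n/\gamma_n\to0$, $\sum\gamma_n=\infty$, and
$$v_{n+2}\le(1-\gamma_n)v_n+2m_n+e_n.$$
Lemma 1.1 and the inequality $v_{n+1}\le v_n+\alpha_n$ prove the claim.

Next we choose the mappings. For $t\ge0$ let
$$\psi(t)=\inf_{n\ge0}\big(2^{-n}+(t-v_n)_+\big).$$
This function is nondecreasing and 1-Lipschitz, with $\psi(0)=0$ and $\psi(v_n)\le2^{-n}$. Since $v_n\to0$, it is positive for $t>0$. Hence $\varphi(t)=|t|-\psi(|t|)$ is 1-Lipschitz, and $0\le\varphi(t)<|t|$ for $t\ne0$. Define
$$T_1\xi=(-\xi_1-\kappa\xi_2,\ \xi_3,\ 0),\qquad T_2\xi=(\xi_1,\ 0,\ \varphi(\xi_2)),\qquad f\equiv(0,1,0).$$
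Clearly $T_2$ is nonexpansive. So is the linear mapping $T_1$, since
$$\|T_1\xi\|\le(\xi_1^2+\xi_3^2)^{1/2}+\kappa|\xi_2|+\kappa|\xi_3|\le\|\xi\|.$$
Both mappings fix 0, and $T_1T_2\xi=(-\xi_1,\varphi(\xi_2),0)$ has no other fixed point. Thus (F) holds with $F=\{0\}$.

Finally we compute the iterates. The distance between two orbits is multiplied by at most $1-\alpha_n$ at step $n$, so we may take $x_0=0$. Since $\gamma_n=(-1)^n\gamma_n$, we have $x_n=((-1)^n\kappa s_n,t_n,0)$, where $s_0=t_0=0$ and
$$s_{n+1}=(1-\alpha_n)(s_n+\gamma_nt_n),\qquad t_{n+1}=\alpha_n+(1-\alpha_n)(1-\gamma_n)\varphi(t_n).$$
By induction $0\le t_n\le v_n$. Thus $t_n\to0$ and $\psi(t_n)\le2^{-n}$. The numbers $d_n=1-s_n-t_n$ satisfy
$$d_0=1,\qquad d_{n+1}=(1-\alpha_n)\big(d_n+(1-\gamma_n)\psi(t_n)\big).$$
They are nonnegative, and Lemma 1.1 gives $d_n\to0$. Therefore $s_n\to1$. ∎

The next theorem shows that $\{\tau_n\}$ cannot be bounded in such an example.

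**Theorem 2.2.** *Let $E$ be finite-dimensional and strictly convex, and assume* (F), (A) *and* (B). *Suppose that $\Delta_n\le M\alpha_n+e_n$ for a constant $M\geq0$ and a summable sequence $e_n\ge0$. Then $\operatorname{dist}(x_n,F)\to0$. In particular, if $F=\{p\}$, then $x_n\to p$.*

*Proof.* We add a strong damping term to (1.2), prove that the damped process approaches $F$, and then show that the added term is negligible.

Translate so that $0\in F$, and take $c$ from Lemma 1.3. Choose an integer $L\geq1$ and $\lambda>0$ with
$$2c\,(1/L+M/\lambda)<1.\tag{2.1}$$
Take $n_0\ge L$ such that $(1+\lambda)\alpha_n<1$ for $n\ge n_0$. Put $h_n=x_n$ for $n\le n_0$, and for $n\geq n_0$ put
$$h_{n+1}=\alpha_nf(h_n)+\lambda\alpha_n\bar h_n+(1-(1+\lambda)\alpha_n)S_nh_n,\qquad\bar h_n=\frac1L\sum_{i=0}^{L-1}h_{n-i}.\tag{2.2}$$
Then $h_n\in D$ and $h_{n+1}-S_nh_n\to0$. Set
$$r_n=\|h_n-h_{n-1}\|,\qquad r=\limsup r_n,\qquad d=\limsup\operatorname{dist}(h_n,F).$$

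Let $(x,\theta)$ be a cluster point of $(h_n,\theta_n)$, and fix $k$. Along a further subsequence, $h_{n-k}$ converges to some $w\in D$. Since $\Delta_n\to0$, we get $x=S_\theta^kw$. Hence $x\in R_\theta$. Also $\|x-S_\theta x\|\le r$, so Lemma 1.3 yields
$$d\le cr.\tag{2.3}$$

We next bound $r$ in terms of $d$. Uniformly in $p\in F$, we have $\|h_{n+1}-p\|\le\|h_n-p\|+o(1)$. Therefore $\|h_n-h_{n-L}\|\le2\operatorname{dist}(h_{n-L},F)+o(1)$, and so
$$\limsup\|\bar h_n-\bar h_{n-1}\|\le2d/L.$$
Subtract consecutive instances of (2.2) and use (1.4) and (A). For a summable sequence $e_n'$ we obtain
$$r_{n+1}\le(1-\lambda\alpha_n)r_n+\lambda\alpha_n\|\bar h_n-\bar h_{n-1}\|+2M\alpha_n\operatorname{dist}(h_{n-1},F)+e_n'.$$
By Lemma 1.1, $r\le2d\,(1/L+M/\lambda)$. With (2.1) and (2.3), this forces $d=r=0$.

In particular, $\bar h_n-S_nh_n\to0$. Comparing (1.2) with (2.2), we find
$$\|x_{n+1}-h_{n+1}\|\le(1-(1-\rho)\alpha_n)\|x_n-h_n\|+\lambda\alpha_n\|\bar h_n-S_nh_n\|.$$
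Lemma 1.1 gives $x_n-h_n\to0$, and the theorem follows. ∎

The norm in Theorem 2.1 has corners. For smooth norms the variation of the weights can be left unrestricted.

**Theorem 2.3.** *Let $E$ be uniformly smooth, assume* (F) *and* (A), *and let $q=Q(f)$. Then $x_n\to q$ in each of the following cases:*

(a) *$\beta_n\to0$ and $\gamma_n\to0$;*

(b) *$E$ is finite-dimensional, the cone $\bigcup_{t>0}t(C-q)$ is closed, and* (B) *holds.*

*Proof.* Translate so that $q=0$. Put $u=f(0)\in C$ and $g(x)=\langle u,Jx\rangle$. We have
$$\|x_{n+1}-\alpha_nu\|\le(1-(1-\rho)\alpha_n)\|x_n\|,$$
so (1.3) gives
$$\|x_{n+1}\|^2\le(1-(1-\rho)\alpha_n)\|x_n\|^2+2\alpha_ng(x_{n+1}).$$
By Lemma 1.2, it suffices to prove
$$\inf_L\ \limsup_n\ \frac1L\sum_{k=1}^Lg(x_{n+k})\le0.\tag{2.4}$$

*Case* (a). Here $x_{n+1}-Tx_n\to0$. Take $y=y_t$ from Theorem 1.1 and $s=t/(1-t)$, so that $Ty=y-s(f(y)-y)$. By (1.3),
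$$\|x_{n+1}-y\|^2+2s\langle f(y)-y,J(x_{n+1}-y)\rangle\le\|x_{n+1}-Ty\|^2\le\|x_n-y\|^2+o(1).$$
Sum $L$ consecutive inequalities and divide by $2sL$. Let $n\to\infty$, then $L\to\infty$, then $t\to0$. Uniform continuity of $J$ gives (2.4).

*Case* (b). Suppose that (2.4) fails. We reach a contradiction in four steps.

*Step 1. A stationary orbit.* There are $\eta>0$ and $n_L\ge L$ with $\frac1L\sum_{k=1}^Lg(x_{n_L+k})\ge\eta$ for all $L$. Put $x_n=0$ for $n<0$ and regard $\mathbf x=(x_n)$ as a point of the compact space $D^{\mathbb Z}$, with left shift $\sigma$. Let $\mu$ be a weak\* cluster point of the uniform distributions on $\sigma^{n_L+1}\mathbf x,\dots,\sigma^{n_L+L}\mathbf x$.

This probability measure is $\sigma$-invariant, and
$$\int g(\omega_0)\,d\mu(\omega)>0.\tag{2.5}$$
Since $x_{n+1}-S_nx_n\to0$, it is carried by the sequences $\omega$ such that, for each $k$, $\omega_{k+1}=S_\theta\omega_k$ for some $\theta\in[0,b]^2$. Passing to an ergodic component that satisfies (2.5), we may assume that $\mu$ is ergodic.

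As $\|\omega_{k+1}\|\le\|\omega_k\|$, all these norms are almost surely equal to one constant $r$, and $r>0$ by (2.5). By Lemma 1.4, almost surely
$$K(\omega_k)\Rightarrow K(\omega_{k+1}),\qquad k\in\mathbb Z.\tag{2.6}$$
The radius on which (2.6) holds depends on $\omega$ and $k$, and need not be bounded below. Step 3 will avoid this difficulty by using only finitely many of these relations.

*Step 2. A fixed point of a rescaled limit of $T$.* Let $P=\bigcup_{t>0}tC$, a closed convex cone. The nonexpansive mappings $w\mapsto T(\varepsilon w)/\varepsilon$ fix 0, and their domains increase to $P$ as $\varepsilon\downarrow0$. By a diagonal argument, they converge pointwise along some sequence $\varepsilon\to0$ to a nonexpansive $T^0:P\to P$ with $T^00=0$. If $K\Rightarrow K'$, then $T^0$ maps $K\cap P$ into $K'$ and preserves norms there.

Put
$$A_\omega=\{w\in K(\omega_0)\cap P:\|w\|=1\},\qquad d_\omega(y)=\operatorname{dist}(y,A_\omega).$$
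The set $A_\omega$ is compact and convex and contains $\omega_0/r$. On it $J$ has the constant value $J\omega_0/r$. The function $d_\omega$ is convex and 1-Lipschitz.

It is also measurable in $\omega$. Indeed, by (K2), $A_\omega$ is the union over $m$ of the sets
$$\{w\in P:\|w\|=1,\ w/m\in[0,\omega_0]\},$$
and the distance from $y$ to each of them is lower semicontinuous in $\omega_0$. By (2.6), almost surely
$$d_{\sigma\omega}(T^0y)\le d_\omega(y),\qquad y\in P.\tag{2.7}$$

Fix $0<\delta<1/2$ and consider
$$\Phi(y)=\int d_\omega(y)\,d\mu+\frac{\|y\|^2}{2\delta},\qquad y\in P.$$
We have $\Phi(T^0y)\le\Phi(y)$, so the minimizers of $\Phi$ form a nonempty compact convex set invariant under $T^0$. Brouwer's theorem provides a minimizer $a$ with $T^0a=a$. From $\Phi(a)\le\Phi(0)$ we get $\|a\|\le2\delta<1$.

Let $v_\omega$ be a point of $A_\omega$ nearest to $a$. The convex function $d_\omega$ is at most $\|\cdot-v_\omega\|$, with equality at $a$. It is therefore differentiable at $a$, with derivative $-j_\omega$, where
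$$j_\omega=J(v_\omega-a)/\|v_\omega-a\|.$$
Being a derivative of $-d_\omega$, $j_\omega$ is measurable. With $\bar j=\int j_\omega\,d\mu$, minimality on the cone $P$ gives
$$\langle w,Ja\rangle\ge\delta\langle w,\bar j\rangle\quad(w\in P),\qquad\|a\|^2=\delta\langle a,\bar j\rangle.\tag{2.8}$$
We claim that
$$\langle u,Ja\rangle\le0.\tag{2.9}$$
To prove this we may assume $a\neq0$.

*Step 3. The mapping $T$ itself preserves the norm of a small multiple of $a$ for $N=\dim E$ steps.* By (2.7), $d_{\sigma\omega}(a)\le d_\omega(a)$. Equality holds almost surely because $\mu$ is invariant. Let $\Omega$ be a shift-invariant set of full measure on which this equality and (2.6) hold.

In finite dimensions, the mean of a bounded random vector lies in the convex hull of its values on any set of full measure; no closure is needed. Hence $\bar j$ is a convex combination of finitely many $j_{\omega^i}$ with $\omega^i\in\Omega$.

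For each $i$ and $1\le k\le N$, put $v_{ik}=v_{\sigma^{-k}\omega^i}$. Then $\|a-v_{ik}\|=d_{\omega^i}(a)$. There are finitely many pairs $(i,k)$, and $a,v_{ik}\in P$. By (2.6), a single $\varepsilon>0$ can therefore be chosen so that
$$\varepsilon a\in C,\qquad\varepsilon v_{ik}\in C,\qquad T^k(\varepsilon v_{ik})/\varepsilon\in A_{\omega^i}$$
for all of them. Put $a_k=T^k(\varepsilon a)/\varepsilon\in P$ for $0\le k\le N$.

Nonexpansiveness gives $d_{\omega^i}(a_k)\le d_{\omega^i}(a)$. By convexity, $\langle a_k-a,j_{\omega^i}\rangle\ge0$. Taking the convex combination and using (2.8), we obtain
$$\langle a_k,Ja\rangle\ge\delta\langle a_k,\bar j\rangle\ge\delta\langle a,\bar j\rangle=\|a\|^2.$$
Since $\|a_k\|\le\|a\|$, it follows that $\|a_k\|=\|a\|$ and $a_k\in\Lambda(a)$. Each $K(a_k)$ is thus a face of $\Lambda(a)$. Lemma 1.4, applied to $\varepsilon a_k$ with $\theta=(0,0)$, gives
$$K(a_k)\Rightarrow K(a_{k+1}),\qquad0\le k<N.$$

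*Step 4. An invariant face.* We define faces $G_k\subset K(a_k)$ of $\Lambda(a)$ for $0\le k\le N$, beginning with $G_0=K(a)$. Given $G_k$ with $k<N$, consider the faces $H$ of $\Lambda(a)$ with $G_k\Rightarrow H$. This family contains $K(a_{k+1})$ and is closed under finite intersections. A member of least dimension is therefore contained in all the others. Call it $G_{k+1}$.

Since $a=T^0a\in G_1$, we have $G_0\subset G_1$. If $G_{k-1}\subset G_k$ with $k<N$, then $G_{k-1}\Rightarrow G_{k+1}$, and minimality gives $G_k\subset G_{k+1}$. Hence
$$G_0\subset G_1\subset\dots\subset G_N.$$
The dimensions lie between 1 and $N$, so $G_k=G_{k+1}$ for some $k<N$.

For small $\varepsilon'>0$, $T$ now maps the set $\{w\in G_k\cap C:\|w\|=\varepsilon'\}$ into itself. This set is compact and convex and contains a multiple of $a$. By Brouwer's theorem it contains a fixed point $p$ of $T$. The functional $Jp$ is a positive multiple of $Ja$, so (1.1) proves (2.9).

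Taking $w=u$ in (2.8) gives $\langle u,\bar j\rangle\le0$. As $\delta\to0$, we have $a\to0$, and so $j_\omega\to J\omega_0/r$ uniformly. Thus $\int g(\omega_0)\,d\mu\le0$, contrary to (2.5). ∎

The conclusion of case (b) fails in every nonsmooth space.

**Theorem 2.4.** *Let $E$ be a Banach space that is not smooth, and let $0<\gamma<1$. Take $\alpha_n=1/(n+2)$ and $\beta_n=0$, with $\gamma_n=\gamma$ for even $n$ and $\gamma_n=0$ for odd $n$. There are linear nonexpansive $T_1,T_2:E\to E$ satisfying* (F) *with $F=\{0\}$, and a constant $f$, such that for $x_0=0$ the sequence $(-1)^nx_n$ has a nonzero limit.*

*Proof.* Choose a unit vector $e$ and distinct $j_1,j_2\in Je$. These functionals are linearly independent, so there is $u$ with $\langle u,j_1\rangle=1$ and $\langle u,j_2\rangle=0$. Put
$$T_1x=-\langle x,j_1\rangle e,\qquad T_2x=\langle x,j_2\rangle e,\qquad f\equiv u.$$
Then $T_1T_2x=-\langle x,j_2\rangle e$, so (F) holds with $F=\{0\}$. With $t_n=\langle x_n,\gamma_nj_1+(1-\gamma_n)j_2\rangle$, the process becomes
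$$x_{n+1}=\alpha_nu-(1-\alpha_n)t_ne,\qquad(n+2)t_{n+1}=\gamma_{n+1}-(n+1)t_n.$$
Hence $(-1)^nt_n=\frac1{n+1}\sum_{k=1}^n\gamma_k\to\gamma/2$, and $(-1)^nx_n\to\gamma e/2$. ∎

Theorems 2.3 and 2.4 combine into a characterization.

**Corollary 2.5.** *For a finite-dimensional space $E$, the following are equivalent.*

(i) *$E$ is smooth.*

(ii) *Whenever $C$ is a polyhedron or a nonexpansive retract of $E$, conditions* (F), (A) *and* (B) *imply that $\{x_n\}$ converges to a point of $F$.*

(iii) *Whenever $C=E$ and $T_1,T_2$ are linear, conditions* (F), (A) *and* (B) *imply $\operatorname{dist}(x_n,F)\to0$.*

*Proof.* Assume (i). If $C$ is a polyhedron, the cone in Theorem 2.3(b) is closed. If $\Pi:E\to C$ is a nonexpansive retraction, apply that theorem on $E$ to $T_1\Pi$, $T_2\Pi$ and $f\Pi$. This changes neither the fixed point sets nor the iterates. So (ii) holds. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 2.4. ∎

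**Remark 2.6.** We have not determined whether the closed cone assumption in Theorem 2.3(b) is needed. The other two assumptions cannot be omitted. For (B), take $E=\mathbb R$, $T_1=I$, $T_2=-I$, $\gamma_n=1$ and $f\equiv x_0=1$.

For the dimension, give $\mathbb R\times\ell_2$ the unit ball
$$B+\{(0,\xi):|\xi_k|\le2^{-k}\text{ for all }k\geq1\},$$
where $B$ is the Hilbert ball. The dual norm is the Hilbert norm plus a continuous seminorm. It is thus uniformly convex, and the space is uniformly smooth.

For a bounded sequence $t$, write $V(s,t)=(s,(2^{-k}(2t_k-s))_k)$. The first coordinate is a functional of norm one, and $\|V(s,t)\|=s$ exactly when $0\le t_k\le s$ for all $k$. With $w=V(1,(1/(2k))_k)$, define
$$T_1x=V\big((1-\|w-x\|)_+,0\big),\qquad T_2(s,\xi)=V\big(s_+,(\min(s_+,1/k))_k\big).$$
Both mappings are nonexpansive and fix 0. A fixed point $V(s,0)$ of $T_1T_2$ with $s>0$ would require $\min(s,1/k)\le1/(2k)$ for all $k$, which is impossible. So (F) holds with $F=\{0\}$. Yet for $\beta_n=0$, $\gamma_n=1/2$ and $f\equiv x_0=V(1,0)$, we get $z_n=w$ and $x_n=x_0$ for every $n$.

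## References

[1] K. Aoyama, M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.

[2] J.-P. Chancelier, Iterative schemes for computing fixed points of nonexpansive mappings in Banach spaces, arXiv:0712.1172.

[3] M. Edelstein, On non-expansive mappings of Banach spaces, Proc. Cambridge Philos. Soc. 60 (1964) 439–447.

[4] H. Freudenthal, W. Hurewicz, Dehnungen, Verkürzungen, Isometrien, Fund. Math. 26 (1936) 120–122.

[5] T.H. Kim, H.K. Xu, Strong convergence of modified Mann iterations, Nonlinear Anal. 61 (2005) 51–60.

[6] B. Lins, Nonexpansive maps with surjective displacement, arXiv:2108.03097.

[7] X. Qin, Y. Su, C. Wu, Strong convergence theorems for nonexpansive mappings by viscosity approximation methods in Banach spaces, Math. J. Okayama Univ. 50 (2008) 113–125.

[8] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980) 287–292.

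[9] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[10] N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125 (1997) 3641–3645.

[11] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240–256.

[12] H.K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004) 279–291.

[13] Y. Yao, R. Chen, H. Zhou, Strong convergence and control condition of modified Halpern iterations in Banach spaces, Int. J. Math. Math. Sci. 2006, Article ID 29728.
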